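\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ma}{M_a}
\newcommand{\Ms}{M_s}
\newcommand{\Ksym}{K_{\mathrm{sym}}}
\newcommand{\Ktied}{K_{\mathrm{tied}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\title{The Price of Direction: A Head-Count Law\\ for Symmetric and Tied Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The score matrix of an attention head has a symmetric part and an antisymmetric part. The second, called the motor, is commonly taken to be what gives attention a direction, and its spectrum has been proposed as the quantity that fixes how many heads a task needs. This paper measures what the motor is worth, in heads, for the function that a softmax layer computes.

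Every attention layer can be approximated, uniformly over all context lengths, by one layer whose heads have tied query and key weights, and therefore no motor at all. No positional encoding, feed-forward block or wider embedding is used. If $r$ is the largest rank of a motor in the target, the number of heads needed for error $\eps$ lies between constant multiples of $\log^{r}(1/\eps)$ and $\log^{r+1}(1/\eps)$. For symmetric heads and motors of small norm, it is exactly of order $\log^{r}(1/\eps)$.

For one sharp directed head, the number is exponential in the dimension already at constant error. These lower bounds place no restriction on the weights. When the target mixes the two parts, they survive the addition of any number of purely antisymmetric heads. Exponential trade-offs are also proved for arbitrary Lipschitz readouts and for sequences of two Gaussian tokens.
\end{abstract}

\section{Introduction}
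\label{sec:intro}

On some benchmarks, a Transformer whose query and key projections are shared trains about as well as an unconstrained one \cite{reformer}. This is puzzling. With $W_Q=W_K$ the score matrix $M=W_QW_K^\top$ is symmetric, so any two tokens give each other the same score. Tied attention is for that reason described as unable to express direction \cite{sidharth}.

The same view underlies the Incremental Transformer, INCRT \cite{incrt}. That work writes $M=\Ms+\Ma$, with $\Ms$ symmetric and $\Ma$ antisymmetric, and treats the \emph{motor} $\Ma$ as the only source of directed information flow. It argues that heads are wasted because one matrix carries both parts. It also proposes that the number of heads a task needs is set by the directional spectrum and grows logarithmically with the precision. Its law, however, counts the deflation steps of a residual matrix. The link between that count and the error of the layer on the task is left open there.

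The present paper relates the motor to task error by asking what it costs to do without it. Given a target layer, how many heads with symmetric scores are needed to reproduce its output to within $\eps$? The usual intuition suggests that no number suffices. In fact a finite number always does, since symmetric heads can produce direction jointly through their value matrices. The motor sets the price: its rank is the exponent of the head count.

Section~\ref{sec:background} describes earlier work. Section~\ref{sec:architecture} fixes the model and gives the three identities on which the proofs rest. Section~\ref{sec:theory} states the head-count law, Section~\ref{sec:robust} tests it against changes of model, and Section~\ref{sec:discussion} sets out its consequences and limits.

\paragraph{Contributions.}
There are two main results. Theorem~\ref{thm:law} (head-count law) shows that tied heads approximate every attention layer. It determines the exponent of $\log(1/\eps)$ in the head count to within one for every target, and exactly for symmetric heads when the motors are small. Theorem~\ref{thm:spectral} (spectral bounds) makes the dependence on the motor explicit and yields an exponential separation with unrestricted weights. They are accompanied by (C1)~a separation that allows any Lipschitz network after the heads (Theorem~\ref{thm:readout}); (C2)~a mean-square separation on two Gaussian tokens (Theorem~\ref{thm:gauss}); and (C3)~a polynomial construction when nonlinear features precede the heads (Proposition~\ref{prop:features}).

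\section{Background and Related Work}
\label{sec:background}

\subsection{Symmetry and Direction in Attention}

The decomposition $M=\Ms+\Ma$ has been measured in trained models \cite{saponati,odesky}. INCRT \cite{incrt}, which attributes its interpretation to Bonino et al., turns it into a rule for growing heads. Symmetric scores are also a standard hypothesis in gradient-flow descriptions of attention \cite{geshkovski}. The obstructions to tying listed in \cite{sidharth}, symmetry and positivity of the scores, concern one head. They leave open what a sum of heads can do.

\subsection{Exact Representation}

Heads with distinct score matrices are linearly independent as functions on sequences of all lengths \cite[Theorem~3.1]{tran}, and exact minimum head counts follow from identifiability results of this kind \cite{chenwang}. No finite sum of symmetric heads therefore \emph{equals} a directed head. This appears to be the strongest earlier statement on the present question. It neither gives nor excludes an approximation.

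\subsection{Approximation and Lower Bounds}

The standard universality theorems for Transformers use depth, feed-forward blocks and untied weights \cite{yun,furuya}. The closest separations are those of Sanford, Hsu and Telgarsky \cite{sanford} and of Amsel, Yehudai and Bruna \cite{amsel}. The latter show that exponentially many low-rank heads can be needed to replace one full-rank head. Their arguments use the fact that each head scores only a small subspace. Here the heads may have full rank, so a different obstruction is required.

\subsection{Analytic Tools}

Several ingredients are borrowed. A layer is a rational function of the multiplicity of a token, a fact used in \cite{kim} to learn heads from queries. Identity~\eqref{eq:exchange} below is the index computation behind Korn's inequality and the Christoffel symbols. Identity~\eqref{eq:mean} is a complex spherical mean formula in the tradition of \'Asgeirsson and John \cite{asgeirsson,john}. Bounding rank through correlation with an operator of small norm is standard in communication complexity \cite{lee}. The proof of Theorem~\ref{thm:gauss} follows the correlation method for threshold circuits \cite{hajnal}. What is new is the passage from softmax layers to these tools, and the bounds summarised in Table~\ref{tab:summary}.

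\begin{table}[ht]
\centering\small
\caption{Heads needed to replace a directed head, with $L=\log(1/\eps)$ and $r=\operatorname{rank}\Ma$.}
\label{tab:summary}
\begin{tabular}{llll}
\toprule
Heads allowed & Regime & Count & Source\\
\midrule
Symmetric & Exact equality & Impossible & \cite{tran}\\
Symmetric or tied & $\eps\to0$ & $\Omega(L^r)$ and $O(L^{r+1})$ & Thm.~\ref{thm:law}\\
Symmetric & $\eps\to0$, small motor & $\Theta(L^r)$ & Thm.~\ref{thm:law}\\
Symmetric or antisymmetric & Fixed $\eps$, sharp mixed head & $2^{\Omega(d)}$ & Cor.~\ref{cor:exp}\\
\bottomrule
\end{tabular}
\end{table}

\section{Symmetric and Tied Architectures}
\label{sec:architecture}

\subsection{Notation}

Tokens lie in the closed unit ball $\B\subset\R^d$. The Euclidean norm is $|\cdot|$ and the operator norm is $\norm{\cdot}$. A \emph{context} is a finitely supported probability measure $\mu$ on $\B$. A \emph{layer} with heads $(M_h,V_h)$, each a pair of real $d\times d$ matrices, is the map
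\[
F(q,\mu)=\sum_{h=1}^H V_h\,f_\mu(M_h^\top q),
\qquad
f_\mu(w)=\frac{\int x\,e^{w\cdot x}\,d\mu(x)}{\int e^{w\cdot x}\,d\mu(x)} .
\]
This is ordinary softmax attention when $q$ is a token of a sequence and $\mu$ is the empirical measure of that sequence. The factor $1/\sqrt{d_k}$ is absorbed in $M_h$. The single head $(M,I)$ is written $F_M$.

A layer $F'$ is \emph{within $\eps$} of $F$ if $|F'(q,\mu)-F(q,\mu)|\le\eps$ for all $q\in\B$ and all $\mu$. Equivalently, the error is at most $\eps$ at every position of every finite sequence, with or without a causal mask. Indeed, any pair $(q,\mu)$ is obtained as a limit by appending $q$ to long sequences whose empirical measures tend to $\mu$.

A layer is \emph{symmetric} if every $M_h$ is symmetric. It is \emph{tied} if every $M_h$ has the form $WW^\top$, and \emph{split} if every $M_h$ is either symmetric or antisymmetric. Let $\Ksym(F,\eps)$ and $\Ktied(F,\eps)$ be the least numbers of heads in a symmetric and in a tied layer within $\eps$ of $F$. Neither the ranks nor the norms of the weights are restricted.

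Targets are taken in \emph{reduced} form: $H\ge1$, the $M_h$ are distinct, and the $V_h$ are nonzero. Every nonzero layer can be put in this form by merging heads. Throughout,
\[
L=\log(1/\eps),\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad J_d=J\oplus\dots\oplus J\quad(d\text{ even}),
\]
and $\sigma(t)=1/(1+e^{-t})$. Unless stated otherwise, the constants $c,C>0$ are absolute and may change from line to line.

\subsection{How Symmetric Heads Produce Direction}

Fix $q$, write $f=f_\mu$, and set
\[
D_{ij}=q_i\partial_j+q_j\partial_i,\qquad R_{ij}=q_i\partial_j-q_j\partial_i .
\]
These operators differentiate $M\mapsto f(M^\top q)$ along the symmetric matrix $e_ie_j^\top+e_je_i^\top$ and the antisymmetric matrix $e_ie_j^\top-e_je_i^\top$. Since $f$ is the gradient of $\log\int e^{w\cdot x}d\mu$, its coordinates satisfy $\partial_if_j=\partial_jf_i$. Expanding the right-hand side gives the \emph{exchange identity}
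\begin{equation}\label{eq:exchange}
R_{ij}f_p=D_{ip}f_j-D_{jp}f_i .
\end{equation}
An infinitesimal motor is thus a combination of symmetric changes of score, read through different value coordinates.

A second identity handles finite motors economically. For $y\in\C^3$ let
\[
S(y)=\begin{pmatrix}y_3+y_1&y_2\\y_2&y_3-y_1\end{pmatrix}.
\]
Let $n$ be uniform on the unit sphere of $\R^3$, and put $n^*=(n_1,n_2,in_3)$. For every entire function $g$ on $\C^2$, every $q\in\R^2$ and every $a>0$,
\begin{equation}\label{eq:mean}
\E\,g\bigl(aS(n^*)q\bigr)=\frac12\int_{-1}^1 g(taJ^\top q)\,dt=:\mathcal A_ag .
\end{equation}
It suffices to check this for $g(w)=(z\cdot w)^j$ with $z\in\R^2$, since these functions span the polynomials. One has $z\cdot S(n^*)q=n\cdot Y$, where
\[
Y=(q_1z_1-q_2z_2,\;q_1z_2+q_2z_1,\;i\,q\cdot z),\qquad Y\cdot Y=(z\cdot J^\top q)^2 .
\]
The moment $\E(n\cdot Y)^j$ is zero for odd $j$ and $(Y\cdot Y)^{j/2}/(j+1)$ for even $j$. This holds for real $Y$, hence for complex $Y$, and proves \eqref{eq:mean}. The matrices in \eqref{eq:mean} are symmetric, do not depend on $q$, and form a surface. Each plane of the motor therefore costs two dimensions of quadrature.

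\subsection{Why Direction Is Expensive}

Write a query and a key as $q=u+v$ and $z=u-v$. Then
\begin{equation}\label{eq:polar}
q^\top Mz=u^\top\Ms u-v^\top\Ms v-2u^\top\Ma v .
\end{equation}
A symmetric score is a function of $u$ plus a function of $v$, so its exponential is a kernel of rank one. The motor is exactly the term that couples $u$ to $v$.

\section{Theoretical Foundations}
\label{sec:theory}

The first theorem fixes the target and lets the error tend to zero. The second lets the target vary as well. Both are proved in Appendix~\ref{app:proofs}.

\subsection{The Head-Count Law}

\begin{theorem}[Head-count law]\label{thm:law}
Let $F$ be a reduced layer, and let $r$ be the largest rank of the motors of its heads. There are $c_F,C_F>0$ such that the following hold for all sufficiently small $\eps$.
\begin{enumerate}[label=\upshape(\roman*)]
\item $c_FL^r\le\Ksym(F,\eps)\le\Ktied(F,\eps)\le C_FL^{r+1}$.
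\item If every motor of rank $r$ has norm at most $1/50$, then
\[
c_FL^r\le\Ksym(F,\eps)\le C_FL^r .
\]
\item If some head of $F$ has a nonzero symmetric part and a motor of rank $r'$, then every split layer within $\eps$ of $F$ contains at least $c_FL^{r'}$ symmetric heads.
\end{enumerate}
\end{theorem}

Tied layers and unconstrained layers therefore have the same uniform closure. Since $r$ is even, the growth of the head count determines $r$ for every target. The symmetric parts may be arbitrarily large in (ii). A generic head with key dimension $d_k\le d/2$ has $r=2d_k$, while a head with a small rank-two motor, such as INCRT creates, is worth $\Theta(L^2)$ symmetric heads.

The upper bound discretises \eqref{eq:mean} with $O(L^2)$ real matrices in each of the $r/2$ planes of the motor, and uses \eqref{eq:exchange} for the odd part. One further extrapolation, with $O(L)$ nodes, removes the restriction on the norm and makes the heads tied.

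For the lower bound, consider contexts made of two distinct tokens. As a function of the logarithm of their ratio of multiplicities, the error is a sum of shifted sigmoids. Its total variation is $O(K\eps)$ for $K$ heads, whatever their weights. A Fourier transform turns each sigmoid into the exponential of a score, and frequencies up to order $L$ can be used. By \eqref{eq:polar}, a kernel of rank $O(K)$ must then correlate with a Fourier kernel having about $L^r$ degrees of freedom.

\subsection{Dependence on the Spectrum of the Motor}

\begin{theorem}[Spectral bounds]\label{thm:spectral}
There is an absolute $\eps_0\in(0,1/e)$ with the following property. Let $\Ma$ have nonzero singular values $s_1\ge\dots\ge s_r$, and let $\eps\le\eps_0$. For every even $j$ with $2\le j\le r$,
\[
c\prod_{i=1}^{j}\Bigl(\frac{s_iL}{4000\,j}\Bigr)^{1/3}
\le\Ksym(F_M,\eps)\le
d\,\bigl(C(1+s_1)\log(r/\eps)\bigr)^{5r}.
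\]
If $L\norm{\Ms}\ge\log(1/\eps_0)$, the lower bound also holds for the number of symmetric heads in any split layer within $\eps$ of $F_M$.
\end{theorem}

Taking $j=r=d$ gives the following.

\begin{corollary}[Exponential separation]\label{cor:exp}
Let $d$ be even, $\beta\ge1$, $\eps\le\eps_0$ and $M=\beta J_d$. If $\beta L\ge8000\,d$, then $\Ksym(F_M,\eps)\ge c\,2^{d/3}$. If $\beta L\ge(4000\,d)^2$, then
\[
c\,(\beta L)^{d/6}\le\Ksym(F_M,\eps)\le(\beta L)^{Cd}.
\]
For $M=\beta(I+J_d)$, the same bounds hold for the smallest split layer.
\end{corollary}

The scale $\beta=\Theta(d)$ corresponds to a score matrix of constant operator norm acting on tokens of norm $\sqrt d$. At that scale, one head carrying both parts can do the work of exponentially many heads that each carry one part.

\section{Robustness of the Separation}
\label{sec:robust}

The lower bounds above use a linear output, contexts of unbounded length and worst-case inputs. Exponential trade-offs remain when these are relaxed, once the size of the output weights is counted. The proofs are in Appendix~\ref{app:robust}. In the two theorems below, $d$ is even.

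\subsection{A Network after the Heads}

\begin{theorem}[Lipschitz readouts]\label{thm:readout}
Let $S_1,\dots,S_K$ be symmetric, with $K\ge1$, and let $\beta>0$. Let $\Psi(q,y_1,\dots,y_K)\in\R^d$ be $\Lambda$-Lipschitz in $y$ for the norm $\max_k|y_k|$, with $\Lambda\ge1$. If $K\Lambda\le c\,e^{c\min(\beta,d)}$, then at the last position of some sequence of at most $CK\Lambda$ tokens,
\[
\bigl|\Psi\bigl(q,f_\mu(S_1q),\dots,f_\mu(S_Kq)\bigr)-F_{\beta J_d}(q,\mu)\bigr|\ge1/128 .
\]
\end{theorem}

The map $\Psi$ may contain the value matrices, a residual connection and a feed-forward network of any size.

\subsection{Two Gaussian Tokens}

\begin{theorem}[Mean-square separation]\label{thm:gauss}
Let $x_1,x_2$ be independent standard Gaussian vectors in $\R^d$, and let $\mu=(\delta_{x_1}+\delta_{x_2})/2$. Every symmetric layer $F'$ whose value matrices satisfy $\sum_k\norm{V'_k}\le c\,2^{d/6}d^{-3/2}$ has
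\[
\E\,|F'(x_1,\mu)-F_{2J_d}(x_1,\mu)|^2\ge c .
\]
\end{theorem}

The target has mean square of order $d$, so this is a relative squared error of order $1/d$. The score matrices are unrestricted.

\subsection{A Network before the Heads}

\begin{proposition}[Nonlinear features]\label{prop:features}
Let $M$ be arbitrary and $0<\eps<1$. There are $K\le C(1+\norm{\Ma})d^{3/2}\eps^{-4}$ heads and piecewise linear gates $p_k(q)\ge0$, with $\sum_kp_k=1$, such that the gated sum of the heads is within $\eps$ of $F_M$. Head $k$ averages the tokens, and its score is a symmetric bilinear form in the features $(x,\,b_k(x),\,b_k(x)x,\,b_k(x)|x|^2)$ for a piecewise linear scalar function $b_k$.
\end{proposition}

The gated sum is a readout with $\Lambda=1$. Comparison with Theorem~\ref{thm:readout} shows that a token-wise nonlinearity before the heads gives an exponential saving that a Lipschitz network after them cannot give.

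\section{Discussion}
\label{sec:discussion}

The results support the idea in \cite{incrt} that the motor governs a head count, and they revise three parts of that picture. A layer needs no motor in order to behave directionally. The cost of replacing a motor is polylogarithmic in the precision, with the rank in the exponent. And making the decomposition explicit, by giving each head one of the two types, can increase the number of heads exponentially. By Theorem~\ref{thm:law}(iii), a layer whose heads remain purely antisymmetric also has an error floor against every reduced target with a nonzero symmetric part, however far it grows.

Four limitations should be noted. First, for large motors and for tied heads, a factor $L$ separates the two sides of Theorem~\ref{thm:law}. Second, the constructions rely on cancellation between large value weights, and nothing is claimed about whether training finds them. Third, the constants are not optimised, and $\eps_0$ is small. Fourth, the lower bounds concern one layer with scores bilinear in the tokens. Proposition~\ref{prop:features} shows that some restriction of this kind is necessary.

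\section{Conclusion}

Tying queries to keys does not change which functions an attention layer can approximate. It changes the number of heads required, and the rank of the motor is the exponent of that number, to within one in general and exactly for symmetric heads and small motors.

Three questions are left. The first is whether the exponent rises above $r$ when the motor is large. The second is whether Theorem~\ref{thm:readout} holds, for polynomial $\beta$, with no regularity of the readout. The third is the corresponding law for several tied attention layers without feed-forward blocks or positional encodings.

\appendix

\section{Proofs of Main Theorems}
\label{app:proofs}

\subsection{Quadrature in One Plane}

Let $\mathcal H_\rho$ be the set of holomorphic functions on $\{w\in\C^2:|\im w|<\rho\}$ that are bounded by $1$. A \emph{rule} is a finitely supported real signed measure on the real symmetric $2\times2$ matrices.

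\begin{lemma}\label{lem:quad}
For $a>0$ and an integer $k\ge2$ there is a rule $\nu_a$ such that, for all unit $q\in\R^2$ and all $g\in\mathcal H_{1/2}$,
\[
\Bigl|\int g(Sq)\,d\nu_a(S)-\mathcal A_ag\Bigr|\le2^{-k}.
\]
If $a\le1/40$, the rule has at most $(k+1)^2$ atoms, each of norm at most $1/16$. In general it has at most $C(1+a)^9k^8$ atoms.
\end{lemma}

\begin{proof}
\emph{Small $a$.} For $0\le j,l\le k$ put $t_j=-1+2j/k$, $\phi_l=2\pi l/(k+1)$ and
\[
y_{jl}=\Bigl(\sqrt{1+t_j^2}\,\cos\phi_l,\ \sqrt{1+t_j^2}\,\sin\phi_l,\ t_j\Bigr).
\]
Let $p$ be a polynomial of degree at most $k$ on $\C^3$. The mean of $p(\varrho\cos\phi,\varrho\sin\phi,t)$ over $\phi$ equals its mean over the $\phi_l$, and is a polynomial in $\varrho^2$ and $t$. Substituting $\varrho^2=1+t^2$ gives a polynomial $\bar p(t)$ of degree at most $k$. Since $n_3$ is uniform on $[-1,1]$,
\[
\E\,p(n^*)=\frac12\int_{-1}^1\bar p(ix)\,dx=\sum_j\lambda_j\bar p(t_j),
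\qquad \lambda_j=\frac12\int_{-1}^1\ell_j(ix)\,dx\in\R,
\]
where the $\ell_j$ are the Lagrange polynomials of the nodes $t_j$. As $|ix-t_j|\le\sqrt2$,
\[
\sum_j|\lambda_j|\le\sum_j\frac{(\sqrt2)^k(k/2)^k}{j!\,(k-j)!}\le(\sqrt2\,e)^k\le4^k .
\]
Give mass $\lambda_j/(k+1)$ to the matrix $aS(y_{jl})$, whose norm is at most $(1+\sqrt2)a\le1/16$. By \eqref{eq:mean}, this rule is exact for polynomials $g$ of degree at most $k$. For $g\in\mathcal H_{1/2}$, Cauchy's estimate bounds the homogeneous Taylor term of degree $j$ by $(2|w|)^j$. The remainder after degree $k$ is thus at most $8^{-k}/7$ on $|w|\le1/16$. The total error is at most $(4^k+1)8^{-k}/7\le2^{-k}$.

\emph{General $a$, Step 1 (Smoothing).} The vectors $v_l=S(e_l)q$, $l=1,2,3$, are unit vectors, and $v_1\perp v_2$. Let $P_tg(w)=\E\,g(w+\sqrt t\,S(Z)q)$ for $w\in\R^2$, with $Z$ standard Gaussian in $\R^3$. This is a nondegenerate heat semigroup with generator $\mathcal G=\frac12\sum_l\partial_{v_l}^2$, so $P_tg$ extends to an entire function. Cauchy's estimate on a polydisc of radius $1/(4k)$ bounds each derivative of order $2k$ along the $v_l$ by $(4k)^{2k}$ on $\R^2$. Since $I-P_\tau=-\int_0^\tau P_t\mathcal G\,dt$, the choice $\tau=1/(96k^2)$ gives
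\[
\sup_{\R^2}|(I-P_\tau)^kg|\le(24\tau k^2)^k=4^{-k}.
\]
Hence $\tilde g=\sum_{j=1}^k(-1)^{j+1}\binom kjP_{j\tau}g$ is entire and $|\mathcal A_a\tilde g-\mathcal A_ag|\le4^{-k}$.

\emph{Step 2 (Real matrices).} Put $\Phi(y)=g(S(y)q)$ and $\varphi_t(y)=(2\pi t)^{-3/2}e^{-y\cdot y/(2t)}$. The identity
\[
(P_tg)(S(y')q)=\int_{\R^3}\Phi(y)\varphi_t(y-y')\,dy
\]
holds for real $y'$, and therefore for complex $y'$. Applying \eqref{eq:mean} to $\tilde g$ gives
\[
\mathcal A_a\tilde g=\int_{\R^3}\Phi\,\psi,\qquad
\psi(y)=\sum_{j=1}^k(-1)^{j+1}\binom kj\E\,\varphi_{j\tau}(y-an^*).
\]
The function $\psi$ depends on neither $q$ nor $g$, and is real by the symmetry $n_3\mapsto-n_3$. From $|\varphi_t(y-y')|=e^{|\im y'|^2/(2t)}\varphi_t(y-\re y')$ it follows that $\int|\psi|\le T:=2^ke^{48a^2k^2}$. With $R=2(1+a)\sqrt k$, the integral of $|\psi|$ outside $[-R,R]^3$ is at most $6Te^{-48k(R-a)^2}\le4^{-k}$.

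\emph{Step 3 (Few atoms).} The function $\Phi$ is holomorphic and bounded by $1$ where all $|\im y_l|<1/6$. This region contains the points $y_l=R\cos\zeta_l$ with $|\im\zeta_l|\le1/(7R)$. The Chebyshev coefficient of $\Phi$ on the cube with index $\alpha$ is therefore at most $8e^{-(\alpha_1+\alpha_2+\alpha_3)/(7R)}$. Truncating at degree $D$ in each variable leaves an error at most $CR^3e^{-D/(7R)}$. This is below $4^{-k}/T$ for some $D\le C(1+a)^3k^{5/2}$.

By Carath\'eodory's theorem, the positive and negative parts of $\psi\,dy$ on the cube can each be replaced by a positive measure on the cube, with at most $(D+1)^3$ atoms, that has the same integrals on these polynomials. Let $\nu_a$ be the image of their difference under $y\mapsto S(y)$. Its total variation is at most $T$, so the replacement costs at most $2\cdot4^{-k}$. The three steps together cost at most $4\cdot4^{-k}\le2^{-k}$.
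\end{proof}

\begin{lemma}\label{lem:shift}
For $a>0$ and $0<\delta\le1/2$ there are rules $\nu^0,\nu^1$ such that, for all unit $q\in\R^2$ and all $g\in\mathcal H_1$,
\begin{equation}\label{eq:shift}
\Bigl|\int g(Sq)\,d\nu^0+\int(\partial_{J^\top q}g)(Sq)\,d\nu^1-g(aJ^\top q)\Bigr|\le\delta .
\end{equation}
Each has at most $C(1+a)^{10}\log^8(1/\delta)$ atoms. If $a\le1/50$, each has at most $C\log^2(1/\delta)$ atoms, of norm at most $1/16$.
\end{lemma}

\begin{proof}
Let $b=J^\top q$. By Cauchy's estimate, $\frac12\partial_bg\in\mathcal H_{1/2}$. The odd part $\frac12(g(ab)-g(-ab))$ equals $a\mathcal A_a\partial_bg$. The even part is within $2a\vartheta$ of
\[
\frac1{2\vartheta}\int_{1\le|t|\le1+\vartheta}g(tab)\,dt=\frac{(1+\vartheta)\mathcal A_{(1+\vartheta)a}g-\mathcal A_ag}{\vartheta}.
\]
Take $\vartheta=\delta/(4+4a)$, $\nu^1=a\nu_a$ and $\nu^0=((1+\vartheta)\nu_{(1+\vartheta)a}-\nu_a)/\vartheta$. The error is at most $\delta/2+(2a+3/\vartheta)2^{-k}$, which is at most $\delta$ for some $k\le C\log((1+a)/\delta)$. The counts follow from Lemma~\ref{lem:quad}, using $\log(1+a)\le8(1+a)^{1/8}$. If $a\le1/50$, then $(1+\vartheta)a\le1/40$.
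\end{proof}

\subsection{Proof of the Upper Bounds}

For $|\im w|<1$, the denominator of $f_\mu(w)$ has real part at least $\cos(1)\int e^{\re w\cdot x}d\mu$. Hence
\begin{equation}\label{eq:tube}
f_\mu\text{ is holomorphic and }|f_\mu|\le2\text{ on }\{w\in\C^d:|\im w|<1\}.
\end{equation}
In particular, each derivative of $f_\mu$ is bounded on $\R^d$ uniformly in $\mu$.

\begin{proposition}\label{prop:upper}
Let $\Ma$ have rank $r\ge2$ and norm $s_1$, and let $\eps\le1/2$. Then the upper bound of Theorem~\ref{thm:spectral} holds. If $s_1\le1/50$, then $d\,(C\log(r/\eps))^r$ symmetric heads suffice, and their score matrices can be taken within $1/8$ of $\Ms$.
\end{proposition}

\begin{proof}
Let $m=r/2$. After an orthogonal change of coordinates, $\Ma=a_1J\oplus\dots\oplus a_mJ\oplus0$ with $0<a_i\le s_1$. Let $\nu_i^0,\nu_i^1$ be the rules of Lemma~\ref{lem:shift} for $a_i$ and $\delta=\eps/(8m)$, and let $N_0$ bound the number of atoms of each.

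\emph{Step 1 (Product over the planes).} Fix $q$ and $f=f_\mu$. Write the component of $q$ in plane $i$ as $\rho_i\hat q_i$, with $\rho_i\ge0$ and $|\hat q_i|=1$. For $w_i\in\C^2$ define
\[
G(w_1,\dots,w_m)=f\bigl(\Ms q+(\rho_1w_1,\dots,\rho_mw_m,0)\bigr).
\]
Since $\sum\rho_i^2\le1$, \eqref{eq:tube} shows that $G$ is holomorphic and bounded by $2$ where all $|\im w_i|<1$. Its value at $w_i=a_iJ^\top\hat q_i$ is $f(M^\top q)$.

In each variable $w_i$, replace evaluation at $a_iJ^\top\hat q_i$ by the two integrals in \eqref{eq:shift}. Evaluation is a functional of norm $1$ on bounded holomorphic functions, and the replacement differs from it by a functional of norm at most $\delta$. Applying either functional in one variable leaves a bounded holomorphic function of the others. Pair $G$ with a real unit vector and expand the product of the $m$ functionals. The error is at most $2((1+\delta)^m-1)\le\eps/2$. Thus $f(M^\top q)$ is within $\eps/2$ of
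\begin{equation}\label{eq:expansion}
\sum_{\mathcal I\subseteq\{1,\dots,m\}}\int
\Bigl(\prod_{i\in\mathcal I}R_{2i-1,2i}\,f\Bigr)\bigl((\Ms+S)q\bigr)
\prod_{i\in\mathcal I}d\nu_i^1(S_i)\prod_{i\notin\mathcal I}d\nu_i^0(S_i),
\end{equation}
where $S=S_1\oplus\dots\oplus S_m\oplus0$.

\emph{Step 2 (Exchange).} For fixed $q$, the operators $R_{ij}$ and $D_{ij}$ have constant coefficients and commute. Apply \eqref{eq:exchange} once for each element of $\mathcal I$. Each of the $d$ coordinates of the integrand becomes a signed sum of $2^{|\mathcal I|}$ terms. Each term is a product of $|\mathcal I|$ operators $D$ applied to one coordinate of $f$. The signs and indices depend on neither $q$ nor $\mu$.

\emph{Step 3 (Heads).} Such a term is a mixed derivative of a coordinate of $S'\mapsto f(S'q)$ along fixed symmetric matrices. Replace it by the corresponding difference quotient, which uses $2^{|\mathcal I|}$ symmetric heads with value matrices of rank one. By \eqref{eq:tube}, the quotient converges uniformly in $q$ and $\mu$ as the step tends to zero. The sum \eqref{eq:expansion} is finite, so a small enough step costs at most $\eps/2$ and moves each score matrix by less than $1/16$. The number of heads is at most
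\[
d\,N_0^m\sum_{\mathcal I}4^{|\mathcal I|}=d\,(5N_0)^m,
\]
and Lemma~\ref{lem:shift} gives both claims.
\end{proof}

\begin{proposition}\label{prop:tied}
If $\Ma$ has rank $r$, then $\Ktied(F_M,\eps)\le C_ML^{r+1}$ for $\eps\le1/2$.
\end{proposition}

\begin{proof}
Put $M(t)=(1-t)I+tM$ and $B=1+\norm M$. For $0\le t\le1/(50B)$, the motor of $M(t)$ has norm at most $1/50$, and its symmetric part has eigenvalues at least $49/50$. By Proposition~\ref{prop:upper}, $F_{M(t)}$ is within $\eps'$ of a layer of at most $C_M\log^r(1/\eps')$ heads with positive definite score matrices. Such a layer is tied. When the motor is zero, one head suffices.

It remains to extrapolate to $t=1$. By \eqref{eq:tube}, $t\mapsto f_\mu(M(t)^\top q)$ is holomorphic and bounded by $2$ on the strip $|\im t|<1/B$. The map $\zeta=\tanh(\pi Bt/4)$ sends this strip conformally onto the unit disc, and sends $t=1$ to some $\zeta_*\in(0,1)$. Fix $0<\eta\le\tanh(\pi/200)$ with $\zeta_*+3\eta\le1$. Interpolate in $\zeta$ at the nodes $j\eta/k$, $0\le j\le k$. These correspond to values of $t$ in $[0,1/(50B)]$.

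Hermite's remainder formula on the circle $|\zeta|=\zeta_*+2\eta$ bounds the error at $\zeta_*$ by
\[
\frac1\eta\Bigl(\frac{\zeta_*}{\zeta_*+\eta}\Bigr)^{k+1},
\]
which is at most $\eps/2$ for some $k\le C_ML$. The interpolation weights at $\zeta_*$ are real, and their absolute values sum to at most $(2k/\eta)^k/k!\le(2e/\eta)^k$. Approximate the head at each of the $k+1$ nodes to within $\eps'=\frac\eps2(2e/\eta)^{-k}$. Since $\log(1/\eps')\le C_ML$, the count follows.
\end{proof}

For a layer $F$, approximate each $F_{M_h}$ to within $\eps/\sum_h\norm{V_h}$ and multiply by $V_h$. Proposition~\ref{prop:tied} gives the upper bound in Theorem~\ref{thm:law}(i). Part (ii) is trivial if $r=0$. Otherwise use Proposition~\ref{prop:upper} for the motors of rank $r$. The other motors have rank at most $r-2$ and cost $O(L^{r-1})$ heads by Proposition~\ref{prop:tied}. \qed

\subsection{Proof of the Lower Bounds}

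Let $F$ have heads $(M_h,V_h)$, $h\le H$, and let $A$ be the motor of $M_1$. Let $j\le\operatorname{rank}A$ be even, and let $W$ be an $A$-invariant subspace of dimension $j$ carrying the largest singular values $s_1,\dots,s_j$ of $A$. The case $j=0$ is allowed.

Two cases are treated together. In the \emph{symmetric case}, the index $l$ takes only the value $0$, and $\gamma_0=1$. In the \emph{split case}, $l\in\{0,1,2\}$ and $(\gamma_0,\gamma_1,\gamma_2)=(1,-5/2,1)$. Given a unit vector $\omega$, define the following functions of $u,v\in\R^d$:
\[
q_l=2^{-l}u+2^lv,\quad z_l=2^{-l}u-2^lv,\quad
b_{hl}=\gamma_l\,\omega^\top V_hz_l,\quad m_{hl}=q_l^\top M_hz_l .
\]
Write $b_*$ and $m_*$ for the case $(h,l)=(1,0)$. By \eqref{eq:polar}, for any $M$,
\begin{equation}\label{eq:dilate}
q_l^\top Mz_l=4^{-l}u^\top\Ms u-4^lv^\top\Ms v-2u^\top\Ma v .
\end{equation}

\begin{proposition}\label{prop:lower}
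Let $U=u_0+\eta(\B\cap W)$ and $U'=v_0+\eta(\B\cap W)$, where $\eta>0$. Suppose that, for some $\alpha,\Delta>0$ and all $(u,v)\in U\times U'$,
\[
q_l,z_l\in\B,\quad b_*\ge\alpha,\quad\sum_{h,l}|b_{hl}|\le1/\alpha,\quad
|m_{hl}-m_*|\ge\Delta\ \text{ for }(h,l)\ne(1,0).
\]
Let $F'$ be a symmetric or split layer, according to the case, that is within $\eps$ of $F$ and has $K$ symmetric heads. If $L\ge C'(1+1/\Delta)$, then
\begin{equation}\label{eq:main}
K(1+K\sqrt\eps)^2\ge c'N,\qquad N=\prod_{i=1}^j\frac{\eta^2s_iL}{\pi^2j}.
\end{equation}
The constants $c',C'>0$ depend only on $\alpha$ and $H$.
\end{proposition}

\begin{proof}
\emph{Step 1 (Two-point contexts).} For $\mu_{z,\theta}=(1-\sigma(\theta))\delta_0+\sigma(\theta)\delta_z$ one has $f_{\mu_{z,\theta}}(w)=z\,\sigma(w\cdot z+\theta)$. Fix $(u,v)\in U\times U'$ and put
\[
g(\theta)=\sum_l\gamma_l\,\omega^\top(F'-F)(q_l,\mu_{z_l,\theta}),\qquad\text{so that }|g|\le5\eps\text{ on }\R .
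\]
In the split case the antisymmetric heads of $F'$ cancel exactly: their scores do not depend on $l$, by \eqref{eq:dilate}, and $\sum_l\gamma_lz_l=0$. Thus $g$ is a linear combination of at most $3K+3H$ shifted sigmoids.

Let $(S_k,V'_k)$ be the symmetric heads of $F'$, and set
\[
E_\xi(u,v)=\sum_{k,l}\gamma_l\,(\omega^\top V'_kz_l)\,e^{i\xi q_l^\top S_kz_l}.
\]
By \eqref{eq:dilate}, each exponential is a function of $u$ times a function of $v$. Each prefactor is a function of $u$ plus a function of $v$. The kernel $E_\xi$ therefore has rank at most $6K$. Since $\int\sigma'(m+\theta)e^{-i\xi\theta}d\theta=e^{i\xi m}\pi\xi/\sinh(\pi\xi)$,
\begin{equation}\label{eq:fourier}
P(\xi):=E_\xi-\sum_{h,l}b_{hl}e^{i\xi m_{hl}}
=\frac{\sinh\pi\xi}{\pi\xi}\int_\R g'(\theta)e^{-i\xi\theta}\,d\theta .
\end{equation}

\emph{Step 2 (A bound independent of the weights).} The function $g$ is rational in $e^\theta$, of degree at most $3K+3H$. Unless it is constant, it takes each value at most that many times. Its range lies in $[-5\eps,5\eps]$, so $\int|g'|\le30(K+H)\eps$. Put $\Xi=L/(4\pi)$, which may be assumed to be at least $1$. For $\xi\in[\Xi,2\Xi]$ one has $\sinh(\pi\xi)\le\eps^{-1/2}$, and \eqref{eq:fourier} gives
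\begin{equation}\label{eq:entry}
|E_\xi(u,v)|\le1/\alpha+30(K+H)\sqrt\eps .
\end{equation}

\emph{Step 3 (Correlation with the target).} Fix a smooth probability density $\chi_0$ supported in $[1,2]$, and let $\chi(\xi)=\chi_0(\xi/\Xi)/\Xi$. Put $\psi(\xi)=\chi(\xi)\sinh(\pi\xi)$ and $\hat\psi(\theta)=\int\psi(\xi)e^{-i\xi\theta}d\xi$. Then
\[
\|\hat\psi\|_1\le\pi(\|\psi\|_1+\|\psi''\|_1)\le C\eps^{-1/2}.
\]
By \eqref{eq:fourier}, Fubini's theorem and an integration by parts in $\theta$,
\[
\Bigl|\int\chi(\xi)e^{-i\xi m_*}P(\xi)\,d\xi\Bigr|
=\frac1\pi\Bigl|\int g(\theta)\,\hat\psi(\theta+m_*)\,d\theta\Bigr|\le C\sqrt\eps .
\]
Also $|\int\chi(\xi)e^{i\xi x}d\xi|\le C/(\Xi|x|)$. When $C'$ is large enough, it follows that
\[
\re\int\chi(\xi)e^{-i\xi m_*}E_\xi\,d\xi\ge\alpha-\frac{C}{\alpha\Xi\Delta}-C\sqrt\eps\ge\frac\alpha2 .
\]
Average over independent uniform $u\in U$ and $v\in U'$. Some $\xi\in[\Xi,2\Xi]$ then satisfies $|\E\,e^{-i\xi m_*}E_\xi|\ge\alpha/2$.

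\emph{Step 4 (Rank).} Write $u=u_0+u'$ and $v=v_0+v'$. Up to unimodular factors depending on one variable, $e^{-i\xi m_*}$ equals $e^{2i\xi u'^\top Av'}$. By Plancherel's theorem, the operator with this kernel on $L^2(W)$ has norm $\prod_{i\le j}(\pi/(\xi s_i))^{1/2}$. Passing to the uniform probability measures on $U$ and $U'$ divides the bound by their common volume, which is at least $(2\eta/\sqrt j)^j$. Therefore, for all $\phi,\phi'$,
\[
|\E\,e^{-i\xi m_*}\phi(u)\phi'(v)|\le N^{-1/2}\|\phi\|_2\|\phi'\|_2 .
\]
For $j=0$ this is trivial, with $N=1$. Apply it to the singular value decomposition of $E_\xi$, whose singular values sum to at most $\sqrt{6K}\,\|E_\xi\|_2$. With \eqref{eq:entry},
\[
\alpha/2\le N^{-1/2}\sqrt{6K}\,\bigl(1/\alpha+30(K+H)\sqrt\eps\bigr),
\]
which gives \eqref{eq:main}.
\end{proof}

\paragraph{Lower bounds in Theorem~\ref{thm:law}.}
For (i) and (ii), use the symmetric case, let head $1$ have a motor of rank $r$, and take $j=r$. For (iii), use the split case, let head $1$ be the head in the statement, and take $j=r'$.

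No polynomial $m_{hl}-m_*$ with $(h,l)\ne(1,0)$ vanishes identically. For $l=0$ this holds because $M_h\ne M_1$. For $l>0$, vanishing would require $4^{-l}(M_h)_s=(M_1)_s=4^l(M_h)_s$ by \eqref{eq:dilate}, contradicting $(M_1)_s\ne0$.

Choose $\omega$ with $V_1^\top\omega\ne0$. Then choose $u_0,v_0$, of norm below $1/10$, at which these polynomials and $b_*$ are all nonzero. Changing the sign of $\omega$ if necessary gives $b_*>0$ there. By continuity, the hypotheses of Proposition~\ref{prop:lower} hold for some $\eta,\alpha,\Delta$ depending only on $F$. By \eqref{eq:main}, either $K>\eps^{-1/2}$ or $K\ge c'N/4$. For small $\eps$, both give $K\ge c_FL^j$. \qed

\paragraph{Lower bounds in Theorem~\ref{thm:spectral}.}
Here $H=1$ and $V_1=I$. Let $\omega$ be a unit vector with $|\omega^\top\Ms\omega|=\norm{\Ms}$, and take $u_0=\omega/2$, $v_0=0$ and $\eta=1/20$. Then $|q_l|,|z_l|\le3/4$, $b_*\ge2/5$ and $\sum_l|b_{1l}|\le5$, so $\alpha=1/5$ is admissible.

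In the symmetric case the condition on $\Delta$ is empty, and one may take $\Delta=1$. In the split case, for $l=1,2$, \eqref{eq:dilate} gives
\[
|m_{1l}-m_*|\ge\Bigl(\tfrac34\bigl(\tfrac14-\eta-\eta^2\bigr)-15\eta^2\Bigr)\norm{\Ms}\ge\norm{\Ms}/10 .
\]
The hypothesis on $L$ holds in both cases once $\log(1/\eps_0)\ge20C'$. Now \eqref{eq:main} forces $K\ge1$ and $4K^3\ge c'N$. Since $400\pi^2<4000$, the theorem follows. \qed

\section{Proofs for Section~\ref{sec:robust} (Supplementary)}
\label{app:robust}

\subsection{Proof of Theorem~\ref{thm:readout} (Lipschitz Readouts)}

\emph{Step 1 (A direction that no head follows).} Let $q$ be uniform on the unit sphere and $b=J_d^\top q$. For symmetric $S$, the matrix $T=S-J_d^\top$ satisfies $T-T^\top=2J_d$. It has at least $d/2$ singular values that are at least $1$. Otherwise the subspaces on which $T$ and $T^\top$ strictly contract would share a nonzero vector $x$, giving $|2J_dx|<2|x|$. Hence $|Tq|\ge|\Pi q|$ for an orthogonal projection $\Pi$ of rank $d/2$. With $X,X'$ independent $\chi^2$ variables with $d/2$ degrees of freedom,
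\[
\Pr\bigl(|Sq-b|\le\tfrac12\bigr)\le\Pr(3X\le X')\le\E\,e^{(X'-3X)/6}=(3/4)^{d/4}.
\]
Now let $S\ne0$ and $\lambda_j=(4/5)^j\norm S$. Except with probability $C\sqrt d\,(4/5)^d$, some $j\in\{1,\dots,d\}$ has $\lambda_j\le|Sq|\le\frac54\lambda_j$. If in addition $Sq/|Sq|$ is within $1/4$ of $b$, then $Sq/\lambda_j$ is within $1/2$ of $b$.

Take a union bound over $j$ and over the $K\le ce^{cd}$ heads. It gives a unit $q$ such that, whenever $S_kq\ne0$, the vector $x_k=S_kq/|S_kq|$ has $|x_k-b|>1/4$. Put $x_k=0$ when $S_kq=0$. In all cases $x_k\cdot b\le31/32$. Also $q\cdot b=0$.

\emph{Step 2 (Two sequences).} Let $n=\lceil256\Lambda\rceil$. The first sequence has $n$ copies of each $x_k$, followed by $q$. The second has in addition one copy of $b$, placed before $q$. Head $k$ scores $b$ no higher than $x_k$, so it gives $b$ weight at most $1/n$. The two outputs of $\Psi$ therefore differ by at most $2\Lambda/n\le1/128$.

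The target scores a token $x$ by $\beta\,b\cdot x$. Its component along $b$ is at most $31/32$ on the first sequence. On the second it is at least $1-2(nK+1)e^{-\beta/32}$, which is at least $1-1/128$ when $c$ is small enough. The two errors thus sum to at least $1/32-2/128=1/64$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss} (Mean-Square Separation)}

\emph{Step 1 (The target).} Put $m=2x_1^\top J_dx_2$ and $T=x_2\sin m$, so that $\E|T|^2\le d$. The target equals $\frac12(x_1+x_2)+\frac12(x_2-x_1)\tanh(m/2)$. Given $x_2$, the variables $x_1\cdot x_2$ and $m$ are independent centred Gaussians, and $m$ has standard deviation $s=2|x_2|$. Hence
\[
\E\langle F_{2J_d},T\rangle=\tfrac12\,\E\,|x_2|^2\tanh(m/2)\sin m .
\]
From $\tanh(m/2)=2\int_0^\infty\sin(\xi m)/\sinh(\pi\xi)\,d\xi$,
\[
\E[\tanh(m/2)\sin m\mid x_2]=\int_0^\infty\frac{e^{-s^2(\xi-1)^2/2}-e^{-s^2(\xi+1)^2/2}}{\sinh\pi\xi}\,d\xi .
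\]
The integrand is nonnegative, and for $s\ge1$ it is at least $c$ on $[1,1+1/s]$. Therefore $\E\langle F_{2J_d},T\rangle\ge c\sqrt d$.

\emph{Step 2 (One symmetric head).} Apply to $(x_1,x_2)$ the planar rotation that diagonalises the binary form $t_1(t_2-t_1)$. This gives independent standard Gaussian vectors $u,v$ with $m=2u^\top J_dv$. For every symmetric $S$,
\[
y:=x_1^\top S(x_2-x_1)=\lambda\,u^\top Su+\lambda'\,v^\top Sv,
\]
with fixed nonzero $\lambda,\lambda'$. Plancherel's theorem and the bound $(2\pi)^{-d/2}$ on the Gaussian density give
\begin{equation}\label{eq:gaussop}
|\E\,e^{\pm im}\phi(u)\phi'(v)|\le2^{-d/2}\|\phi\|_2\|\phi'\|_2 .
\end{equation}
The head $(S,V)$ outputs $Vx_1+V(x_2-x_1)\sigma(y)$. Its inner product with $T$ is a sum of $O(d^2)$ terms $p\sin m$ and $p\,\sigma(y)\sin m$, with coefficients $O(\norm V)$, where $p$ is a quadratic monomial in $(u,v)$. By \eqref{eq:gaussop}, terms of the first kind have mean $O(2^{-d/2})$. So do those of the second kind when $S=0$.

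For $S\ne0$, write $\sigma(y)$ as an average of indicators $1\{\lambda u^\top Su>\theta-\lambda'v^\top Sv\}$. Cut the line into $n=\lceil2^{d/3}\rceil$ intervals of equal probability for the atomless variable $\lambda u^\top Su$. The two sides of the inequality fall in the same interval with probability $1/n$. Outside that event, the indicator is a sum of $n$ products of an indicator in $u$ and an indicator in $v$. By \eqref{eq:gaussop} and Cauchy--Schwarz, the term has mean $O(n2^{-d/2}+n^{-1/2})=O(2^{-d/6})$.

\emph{Step 3 (Summation).} It follows that $|\E\langle F',T\rangle|\le Cd^22^{-d/6}\sum_k\norm{V'_k}$. Under the hypothesis this is at most half the bound of Step~1. Cauchy--Schwarz and $\E|T|^2\le d$ complete the proof. \qed

\subsection{Proof of Proposition~\ref{prop:features} (Nonlinear Features)}

It suffices to reach error $C\eps$. Put $B=1+\norm{\Ma}$, $\delta=\eps/B$ and $\eta=\eps\delta/(3\sqrt d)$.

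For $y\ne0$, a uniform unit vector $g$ satisfies $|g\cdot y|\le\eps|y|/\sqrt d$ with probability $O(\eps)$. These slabs have VC dimension $O(d)$. For a class of VC dimension $D$ and $n$ independent samples, the expected largest deviation of frequencies from probabilities is $O(\sqrt{D/n})$ \cite[Theorem~8.3.23]{vershynin}. Hence there are $n=O(d/\eps^2)$ unit vectors $g$ of which, for every $y\ne0$, at most a fraction $C\eps$ satisfy the inequality.

Index the heads by $k=(g,l)$, where $l$ is an integer with $|l|\le1/\eta+1$. Define
\begin{gather*}
p_k(x)=\tfrac1n\bigl(1-|g\cdot x/\eta-l|\bigr)_+,\qquad
b_k(x)=\min\bigl\{1,(2-|g\cdot x/\eta-l|)_+\bigr\},\\
s_k(q,x)=q^\top\Ms x+(b_k(q)-b_k(x))\,q^\top\Ma x-\frac{B^2}{\eps}\,b_k(q)b_k(x)|q-x|^2 .
\end{gather*}
The gates sum to $1$ on $\B$, the scores $s_k$ have the stated symmetric form, and their number is $O(n/\eta)$.

If $p_k(q)>0$, then $b_k(q)=1$, and the deviation from the target score is
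\[
\Gamma(x):=s_k(q,x)-q^\top Mx=-b_k(x)\Bigl(q^\top\Ma(x-q)+\frac{B^2}{\eps}|x-q|^2\Bigr).
\]
Thus $\Gamma\le\eps/4$ everywhere. Moreover $|\Gamma|\le2\eps$ outside the set
\[
X_g=\{x:|x-q|>\delta,\ |g\cdot(x-q)|<3\eta\}.
\]
Let $\pi$ be the attention distribution of the target. That of head $k$ is proportional to $e^\Gamma\pi$, so the two outputs differ by at most $2\int|e^\Gamma-1|\,d\pi\le C\eps+2\pi(X_g)$. The gates belonging to each $g$ sum to $1/n$. By the choice of the vectors $g$, the average of $\pi(X_g)$ is at most $C\eps$. \qed

\end{document}
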